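# Maximal Safe Sets of Double Integrators with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximal safe set of a double integrator whose position must remain in a finite, possibly nonconvex, union of polytopes. Suppose the input set is an ellipsoid and the only other force is constant and can be cancelled with input to spare. We prove that, in every dimension, the maximal safe set is determined by a finite horizon: a state that can be kept safe for that long can be brought safely to rest within the same time. No margin in position, velocity, or input is needed. We then show that, in dimension at least three and without external force, ellipsoids are the only origin-symmetric convex input sets with nonempty interior for which safe states can always be stopped. Finally, we construct a fixed union of rational polytopes, in high dimension, whose maximal safe set under a Euclidean input bound is undecidable and not semialgebraic.

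## I. Introduction

A control barrier function (CBF) certifies that a set of states can be kept within given constraints forever [2]. When inputs are bounded, the certified set usually omits some states that could be kept safe. Two methods are widely used to recover them. One collects the states from which the system can stop within a time $T$, which gives an inner approximation of the maximal safe set. The other collects the states that can avoid collision for a time $T$, which gives an outer approximation. This paper asks whether the two meet at a finite $T$ for a double integrator with linear position constraints.

*Literature review:* Explicit safe sets for fully actuated mechanical systems are constructed in [3] for box constraints. Our starting point is the work of Alyaseen, Atanasov, and Cortés [1], who treat unions of polytopes and Euclidean input bounds. Their safe set retains every allowed position but restricts the velocity. We are concerned with the set that retains every safe state.

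Inner approximations by backup or stopping maneuvers appear in [4], [5], and finite-horizon value functions are used as barriers in [6]. For discrete-time linear systems with convex constraints, [7] shows that a finite horizon suffices on compact subsets of the interior of the maximal safe set. In kinodynamic planning, time scaling [8] converts a loss of speed into spare input, which underlies the approximation algorithms in [9], [11]. These arguments need a margin. An exact planning algorithm is known in the plane for box-bounded inputs [10].

On the negative side, verifying control invariance of a polytope for a discrete-time linear system is coNP-complete [12], and reach-avoid problems are undecidable for constant-rate multi-mode systems [13]. We borrow two devices from other undecidability proofs: steps of geometrically decreasing duration [14] and rational rotations of infinite order [15].

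*Statement of Contributions:* We prove three results.

1. For ellipsoidal inputs that dominate a constant external force, the inner and outer approximations coincide at a finite horizon in every finite union of polytopes (Theorem III.1 and Corollary III.4). Without external force, a horizon proportional to the initial speed suffices, even in unbounded polyhedral sets. This yields a Lipschitz barrier function that loses no states.
2. In dimension at least three, for every norm bound on the input that is not ellipsoidal, some union of polytopes has a safe state that can never be stopped (Theorem IV.3).
3. For the Euclidean bound and one fixed union of polytopes in high dimension, no algorithm decides whether a rational state is safe (Theorem V.3).

Throughout, $\|\cdot\|$ is the Euclidean norm, $\operatorname{co}$ is the convex hull, and polytopes are compact and convex.

## II. Problem Statement

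Consider the dynamics
$$\dot q=v,\qquad \dot v=g+u,\qquad u\in\mathcal U, \tag{1}$$
with state $x=(q,v)\in\mathbb R^{2n}$, a constant $g\in\mathbb R^n$, and measurable inputs. Let $h_i(q)=a_i^\top q+b_i$, with $a_i\ne0$, for $i=1,\dots,r$. As in [1], the allowed positions form the set
$$P=\bigcup_{\ell}\bigcap_{i\in\mathcal I^\ell}\{h_i\ge0\}=\{h\ge0\},\qquad h=\max_\ell\min_{i\in\mathcal I^\ell}h_i. \tag{2}$$
We call $P$ a *polyhedral set* with *normals* $a_i$ and *offsets* $b_i$. It need not be bounded, convex, or full-dimensional.

A trajectory is *safe* on an interval if its position stays in $P$ there. We use three sets of states:

- $\mathcal S_T$ consists of the states with a trajectory that is safe on $[0,T]$.
- $\mathcal S_\infty$ consists of those with a trajectory that is safe on $[0,\infty)$. This is the *maximal safe set*, that is, the largest control-invariant subset of $P\times\mathbb R^n$.
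- $\mathcal R_T$ consists of those that can be steered safely to zero velocity in time at most $T$.

If $-g\in\mathcal U$, then $\mathcal R_T\subseteq\mathcal S_\infty\subseteq\mathcal S_T$.

**Assumption 1.** The set $\mathcal U$ is the closed Euclidean unit ball, and $\|g\|<1$.

This covers $\ddot q=f+Gu$ with $\|u\|\le d$, where $f$ and $G$ are constant, $G$ is invertible, and $\|G^{-1}f\|<d$. It suffices to use $G^{-1}q/d$ as the position. For such systems, the last inequality follows from the condition on input magnitude in [1].

**Problem 1.** Determine

1. whether $\mathcal R_T=\mathcal S_\infty=\mathcal S_T$ for some finite $T$;
2. for which input sets every safe state can be stopped;
3. whether membership in $\mathcal S_\infty$ can be decided.

## III. Finite Determination of the Maximal Safe Set

Assumption 1 is in force throughout this section.

**Theorem III.1** *(Finite-Horizon Safety Implies Stopping):* There is $K\ge1$, depending only on $g$ and $a_1,\dots,a_r$, with the following property. Let $\sigma>0$, and let a trajectory be safe on $[0,K\sigma]$ and satisfy
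$$\|v(0)\|^2+2g^\top(q(t)-q(0))\le\sigma^2\quad\text{for all }t\in[0,K\sigma]. \tag{3}$$
Then $x(0)\in\mathcal R_{K\sigma}$.

The proof is by induction on $n$, the case $n=0$ being trivial. It uses the energy
$$E=\tfrac12\|v\|^2-g^\top q,\qquad \dot E=u^\top v,$$
and the classical retiming of a path [8]. Given a trajectory $q$ and a positive Lipschitz function $\rho$, let $\dot\varphi=\sqrt{\rho(\varphi)}$. Then $q\circ\varphi$ follows the same path with velocity $\sqrt\rho\,v$ and input
$$\tilde u=\rho u-(1-\rho)g+\tfrac12\rho'v. \tag{4}$$
In particular, any constant $\rho\in(0,1]$ gives an admissible input.

**Lemma III.2** *(Slower States Can Stop):* For each $\theta\in(0,1)$ there is $L_\theta$, depending only on $\theta$ and $g$, such that the following holds. If a trajectory is safe on $[0,L_\theta]$, $\|v(0)\|\le1$, and $t_0\in[0,1]$, then $(q(t_0),\theta v(t_0))\in\mathcal R_{L_\theta}$.

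*Proof.* Let $\kappa=1-\|g\|$ and retime from $t_0$ with
$$\rho(t)=1-(1-\theta^2)\Big(\frac{1+2t}{1+2t_0}\Big)^{\kappa}.$$
Since $\|v(t)\|\le1+2t$, we have $\frac12|\rho'|\,\|v\|\le\kappa(1-\rho)$. Hence (4) gives $\|\tilde u\|\le1$. The function $\rho$ reaches zero at a time $t_1\le\frac32(1-\theta^2)^{-1/\kappa}$. On $[t_0,t_1]$ we have $-\rho'\ge c$, for some $c>0$ depending only on $\theta$ and $g$. The retimed motion therefore stops after a time $\int_{t_0}^{t_1}\rho^{-1/2}dt\le2/c$. ∎

This bound diverges as $\theta\to1$. The main task is to obtain a definite reduction of speed when the initial state has no input to spare. This is where the linear boundaries are used.

Call a point a *vertex* if $n$ of the functions $h_i$, with linearly independent normals, vanish there. The set $\mathcal V$ of vertices has at most $\binom rn$ elements. The distance to the empty set is taken to be infinite.

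**Lemma III.3** *(Stop or Dissipate):* Suppose Theorem III.1 holds in dimensions less than $n$. Then there is $L\ge1$, depending only on $g$ and the normals, with the following property. Let $\mu>0$ and let a trajectory be safe on $[0,L\mu]$. Suppose that $\|v(0)\|\le\mu$ and that
$$\|v(0)\|=\mu\quad\text{or}\quad\operatorname{dist}(q(0),\mathcal V)\ge\mu^2. \tag{5}$$
Then either $x(0)\in\mathcal R_{L\mu}$, or $E(t)\le E(0)-\mu^2/L$ for some $t\in[0,\mu]$.

*Proof.* Suppose there is a counterexample for each $L=j\in\mathbb N$. Translations and the scaling $(t,q)\mapsto(t/\mu,q/\mu^2)$ preserve (1) and the normals. We may therefore take $\mu=1$ and $q^j(0)=0$.

Thus $q^j$ is safe on $[0,j]$ in a polyhedral set $P^j$ with offsets $b_i^j$, its initial state cannot be stopped within time $j$, and $E^j>E^j(0)-1/j$ on $[0,1]$. In particular, $v^j$ does not vanish on $[0,1]$.

Along a subsequence, $q^j$ converges in $C^1([0,1])$ to a trajectory $q$ of (1), and $b_i^j\to b_i\in[-\infty,\infty]$. The limit satisfies $E\ge E(0)$. By Lemma III.2, the following claim gives a contradiction.

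> There is $\theta\in(0,1)$ such that, for all large $j$, the state $x^j(0)$ can be steered safely, in time at most $2$, to $(q^j(t),\theta v^j(t))$ for some $t\in[0,1]$.

*Case 1: $E$ is not constant.* Choose $t_1\le1$ and $\eta\in(0,1)$ with $E^j(t_1)\ge E^j(0)+\eta$ for all large $j$. Let $t_0$ be the last time before $t_1$ at which $E^j=E^j(0)$. Follow $q^j$ until $t_0$, and then retime with
$$\rho=1-2(E^j-E^j(0))/\|v^j\|^2.$$
We have $\rho(t_0)=1$ and $\rho\le1$ on $[t_0,t_1]$. Since $\|v^j\|\le3$, we also have $\rho(t_1)\le\theta^2:=1-2\eta/9$. End the retiming when $\rho$ first equals $\theta^2$.

The retimed motion has constant energy, so $\tilde u\perp v^j$. By (4), $\tilde u$ is an orthogonal projection of $\rho u^j-(1-\rho)g$, and is therefore admissible. The total time is at most $1/\theta\le2$.

*Case 2: $E$ is constant.* Here we change the path, in four steps.

*(a) Splitting the constraints.* If $v\not\equiv0$, start with an open subinterval of $(0,1)$ on which $v$ does not vanish. Otherwise start with $(0,1)$. Shrinking it once for each $i$, we obtain an interval $J$ on which each limit function $h_i(q(t))$ is either identically zero or never zero. Let $I$ be the set of indices of the first kind, and put
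$$N=\operatorname{span}\{a_i:i\in I\},\qquad F=N^\perp.$$
Subscripts $N$ and $F$ denote orthogonal components.

On $J$ we have $v\in F$, so $\dim N<n$ if $v\not\equiv0$. If $v\equiv0$, then (5) shows that for large $j$ no vertex lies within distance less than $1$ of the origin. Since $b_i^j\to0$ for $i\in I$, we again get $\dim N<n$.

Fix $s\in J$. Choose an open ball $O$ around $q(s)$ on which, for large $j$, none of the $h_i^j$ with $i\notin I$ vanishes. Then
$$P^j\cap O=(F+P_N^j)\cap O,$$
where $P_N^j\subseteq N$ is polyhedral with normals $a_i$, $i\in I$. Choose $\tau>0$ so that $[s,s+\tau]\subset J$ and, for large $j$, every trajectory from $x^j(s)$ stays in $O$ for a time $\tau$. During that time, safety is a condition on the $N$-component alone.

*(b) The $F$-component has input to spare.* On $J$ the limit input satisfies $u_N=-g_N$. Hence $\|u_F\|\le\beta$, where
$$\beta:=\sqrt{1-\|g_N\|^2}>\|g_F\|.$$
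For an $F$-valued input $w$ on $[s,s+\tau]$, write
$$\Gamma w=\Big(\int_s^{s+\tau}(s+\tau-t)\,w\,dt,\ \int_s^{s+\tau} w\,dt\Big).$$
Let $W_\epsilon$ be the compact convex set of values $\Gamma w$ with $\|w\|\le(1-\epsilon)\beta$ and $w=0$ outside $[s+\epsilon,s+\tau-\epsilon]$. We show that $\Gamma u_F$ is interior to $W_0$.

If it is not, a supporting hyperplane gives a nonzero affine function $\lambda(t)\in F$ with $u_F=\beta\lambda/\|\lambda\|$ almost everywhere. Work on a subinterval where $\lambda\ne0$. Constant energy gives $\lambda^\top v=0$, and differentiating twice gives
$$\dot\lambda^\top g+\beta\tfrac{d}{dt}\|\lambda\|=0.$$
Thus $\|\lambda\|$ is affine. By the equality case of the triangle inequality, $\lambda/\|\lambda\|$ is a constant vector $\nu\in F$. Differentiating $\nu^\top v=0$ gives $\nu^\top g_F+\beta=0$, which contradicts $\beta>\|g_F\|$.

The convex sets $W_\epsilon$ converge to $W_0$ in Hausdorff distance. We can therefore fix $\epsilon\in(0,\tau/2)$ such that $\Gamma u_F$ is interior to $W_\epsilon$. Also $\Gamma u^j_F\to\Gamma u_F$, by $C^1$ convergence. Hence there is $\theta\in(0,1)$ such that, for all large $j$, an input allowed in $W_\epsilon$ steers $x_F^j(s)$ to $(q_F^j(s+\tau),\theta v_F^j(s+\tau))$.

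*(c) The $N$-component can be stopped and restarted.* On $[s,s+\tau]$, the curves $q_N^j$ are safe in $P_N^j$ and converge in $C^1$ to a constant. They satisfy (3) with constants $\sigma_j\to0$, and so do their time reversals.

Apply the induction hypothesis in $N$. Its constant does not depend on $j$. It shows that the states
$$x_N^j(s)\quad\text{and}\quad(q_N^j(s+\tau),-v_N^j(s+\tau))$$
can be stopped within $P^j_N$ in time $o(1)$. Let $p_0^j$ and $p_1^j$ be the resulting rest positions. Retime the second motion with $\rho=\theta^2$ and reverse it. This gives a safe motion of duration $o(1)$ from rest at $p_1^j$ to $(q_N^j(s+\tau),\theta v_N^j(s+\tau))$.

These two motions and $q_N^j$ connect $p_0^j$ to $p_1^j$ within the intersection of $P_N^j$ and a closed ball of radius $o(1)$. That intersection is a union of at most $2^r$ closed convex sets. It therefore contains a polygonal path from $p_0^j$ to $p_1^j$ with at most $2^r$ segments, each of length $o(1)$. For any fixed $\epsilon'>0$, this path can be traversed in time $o(1)$ with $\|\ddot q_N\|\le\epsilon'$, stopping at each corner.

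*(d) Combining the components.* Choose $\epsilon'>0$ so that $(\|g_N\|+\epsilon')^2+(1-\epsilon)^2\beta^2\le1$. Stop the $N$-component during $[s,s+\epsilon]$. Move it along the polygonal path during $[s+\epsilon,s+\tau-\epsilon]$. Restart it so that it finishes at time $s+\tau$, and keep it at rest at all other times. For the $F$-component use the input from (b), which vanishes on the first and last intervals.

For large $j$, the combined input is admissible and steers $x^j(s)$ safely to $(q^j(s+\tau),\theta v^j(s+\tau))$. This proves the claim. ∎

*Proof of Theorem III.1.* Take $L$ from Lemma III.3, and put $K_0=4L\big(\binom rn+1\big)$ and $K=K_0+L$. Starting from $t_0=0$, we construct times $t_k\le K_0\sigma$ with decreasing energies $E_k=E(t_k)$. Condition (3) can be rewritten as
$$\tfrac12\|v(t)\|^2+E_0-E(t)\le\tfrac12\sigma^2. \tag{6}$$
In particular, $\|v(t_k)\|\le\sigma$. If $v(t_k)=0$, we are done. Otherwise apply Lemma III.3 at time $t_k$ with
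$$\mu_k=\max\Big\{\|v(t_k)\|,\ \min\{\sigma,\operatorname{dist}(q(t_k),\mathcal V)^{1/2}\}\Big\}\le\sigma.$$
The first alternative of the lemma finishes the proof. The second gives $t_{k+1}\le t_k+\mu_k$ with $E_{k+1}\le E_k-\mu_k^2/L$.

It remains to bound the sum of the $\mu_k$. Let $\mathcal E=\{E_0\}\cup\{-g^\top p:p\in\mathcal V\}$. If $\mu_k=\sigma$, then $|E_k-E_0|\le\mu_k^2$ by (6). If $\mu_k<\sigma$, some vertex $p$ is within $\mu_k^2$ of $q(t_k)$, and then $|E_k+g^\top p|\le2\mu_k^2$. In both cases, $\operatorname{dist}(e,\mathcal E)\le4\mu_k^2$ for all $e\in[E_k-\mu_k^2/L,E_k]$.

These intervals have disjoint interiors and, by (6), lie in $[E_0-\sigma^2/2,E_0]$. Hence
$$\sum_{i\le k}\frac{\mu_i}{2L}\le\int_{E_0-\sigma^2/2}^{E_0}\operatorname{dist}(e,\mathcal E)^{-1/2}\,de\le2\sigma|\mathcal E|.$$
This gives $t_{k+1}\le K_0\sigma$, as required. If the construction never ends, then $\|v(t_k)\|\le\mu_k\to0$. The trajectory then has zero velocity at the time $\lim t_k\le K_0\sigma$. ∎

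**Corollary III.4** *(No States Lost):* Under Assumption 1, the following hold.

(i) If $g=0$, then a state $(q,v)$ belongs to all or to none of the sets $\mathcal S_{K\|v\|}$, $\mathcal S_\infty$, and $\mathcal R_{K\|v\|}$.

(ii) If $P$ has diameter at most $D>0$ and $T=3K\sqrt D$, then $\mathcal R_T=\mathcal S_\infty=\mathcal S_T$.

(iii) In the setting of (ii), the function
$$B(x)=\max_{u(\cdot)}\ \min_{0\le t\le T}h(q(t))$$
is Lipschitz. For every $c\ge0$, the set $\{B\ge c\}$ is the maximal safe set of the constraint $h\ge c$.

*Proof.* For (i), the case $v=0$ is trivial, and otherwise we take $\sigma=\|v\|$.

For (ii), a trajectory that is safe on $[0,T]$ satisfies $t\|v(0)\|\le D+t^2$. Taking $t=\sqrt D$ gives $\|v(0)\|\le2\sqrt D$, so (3) holds with $\sigma=3\sqrt D$.

For (iii), the maximum is attained because the set of trajectories from $x$ is compact. The function $B$ is a maximum of uniformly Lipschitz functions of $x$. Finally, $\{h\ge c\}$ is a subset of $P$ with the same normals, so (ii) applies to it with the same $T$. ∎

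Thus, wherever the finite-horizon safety value function $B$ is nonnegative, it equals the infinite-horizon one.

## IV. Necessity of Ellipsoidal Input Sets

We now let $g=0$ and let $\mathcal U$ be the unit ball of an arbitrary norm $|\cdot|$. We begin with some polyhedral facts that are also used in Section V.

**Lemma IV.1** *(Thickening and Contact):*

(i) Let $Q_1,\dots,Q_k$ be polytopes, any two of which meet in a proper, possibly empty, face of both. For each $i$, fix a compact family of affine functions that are nonnegative and not identically zero on $Q_i$. Then the $Q_i$ can be enlarged to full-dimensional polytopes with the same pairwise intersections, on which these functions remain nonnegative with the same zero sets. Rational polytopes can be kept rational.

(ii) If a trajectory lies in a polytope $Q$ at a sequence of times decreasing to $t$, then $q(t)+\epsilon v(t)\in Q$ for small $\epsilon>0$.

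(iii) Let a trajectory be safe on a neighborhood of $t$ and lie in a polytope $Q$ at a sequence of times increasing to $t$. Suppose an affine function $\psi$ vanishes at $q(t)$ and is nonnegative on $P$ near $q(t)$. Then $v(t)$ is parallel to $Q\cap\{\psi=0\}$.

*Proof.* For (i), replace $Q_i$ by its convex hull with a small cube around a relative interior point. The prescribed functions are positive on this cube, so their signs and zero sets are preserved. Any two of the original polytopes are separated by an affine function that vanishes on each exactly along their common face [18, §1.2]. Adding these functions, with suitable signs, to the families preserves the intersections.

Part (ii) holds because the tangent cone of a polytope is its cone of feasible directions. For the same reason, in (iii) we have $q(t)-\epsilon v(t)\in Q$ for small $\epsilon>0$. Since $\psi\circ q$ has a local minimum at $t$, the function $\psi$ also vanishes at this point. ∎

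Suppose that $n\ge3$ and that the norm is not induced by an inner product. The parallelogram law then fails on some three-dimensional subspace, which we identify with $\mathbb R^3$.

Call $e\in\mathbb R^3\setminus\{0\}$ *regular* if the unit sphere of this subspace contains no segment parallel to $e$. Almost every $e$ is regular, by the Ewald–Larman–Rogers theorem [17]. For regular $e$, let $c_e(y)$ be the unique $c$ minimizing $|y-ce|$. For real $\alpha$ and $\beta$,
$$c_e(\alpha y+\beta e)=\alpha c_e(y)+\beta,\qquad |c_e(y)|\le2|y|/|e|. \tag{7}$$
By uniqueness, $c_e(y)$ is jointly continuous in $y$ and the regular vector $e$.

The quickest way to turn a velocity $y$ onto the line $\mathbb Re$ ends at the velocity $c_e(y)e$. We show that a cycle of such turns can increase the speed.

**Lemma IV.2** *(Turning Can Gain Speed):* There are a regular $e$ and $\gamma>0$ with the following property. For small $\epsilon>0$, there are regular vectors $e',e''$ within $O(\epsilon)$ of $e$ such that $e,e',e''$ are linearly independent and
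$$c_{e'}(e)\,c_{e''}(e')\,c_e(e'')=1+\gamma\epsilon+o(\epsilon).$$

*Proof.* We use Kakutani's theorem [16]: a three-dimensional normed space is an inner product space if each two-dimensional subspace is the range of a projection of norm one.

Suppose $c_e$ were additive for every regular $e$. Then $y\mapsto y-c_e(y)e$ would be a linear projection of norm one with kernel $\mathbb Re$. By taking limits, such a projection would exist for every $e\ne0$. The adjoints would make the dual space, and hence the space itself, an inner product space.

So, for some regular $e$, there are vectors with $y_1+y_2+y_3=0$ and $\sum_i c_e(y_i)\ne0$. Changing their signs if necessary, we write this sum as $-\gamma$ with $\gamma>0$. The vectors $e,y_1,y_2$ are independent, because (7) makes $c_e$ linear on every plane containing $e$.

Choose regular vectors $e'=e+\epsilon y_1+o(\epsilon)$ and $e''=e+\epsilon(y_1+y_2)+o(\epsilon)$. By (7) and continuity, the three factors are $1-\epsilon c_e(y_i)+o(\epsilon)$, for $i=1,2,3$. ∎

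**Theorem IV.3** *(Characterization of Ellipsoids):* Let $n\ge3$ and $g=0$, and let $\mathcal U$ be the unit ball of a norm.

(i) If $\mathcal U$ is an ellipsoid, then every compact polyhedral set satisfies $\mathcal S_\infty=\mathcal R_T$ for some $T$.

(ii) Otherwise, there is a finite union of full-dimensional polytopes with a state in $\mathcal S_\infty$ that belongs to no $\mathcal R_T$.

*Proof.* Part (i) is Corollary III.4 after a linear change of coordinates. We prove (ii).

*A periodic motion.* Take $e$ from Lemma IV.2 and choose coordinates with $e=(1,0,0)$. Fix a large $p$ and regular vectors $f_0=e,f_1,\dots,f_p=-e$, with $f_i$ very close to $(\cos\frac{i\pi}p,\sin\frac{i\pi}p,0)$. By (7), all the numbers $c_{f_i}(f_{i-1})$ are positive.

Let the sequence $e_0,\dots,e_m$ go $k$ times around the cycle $e,e',e'',e$ and then through $f_1,\dots,f_p$. Take the least $k\ge0$ for which
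$$\Lambda=\prod_{i=1}^m c_{e_i}(e_{i-1})>1.$$
Then $k=O(1/\epsilon)$, and all partial products are bounded above and away from zero as $\epsilon\to0$.

Start with the velocity $v_0=e$. Stage $i$ begins at a point $A_i$ with a velocity $v_{i-1}$ that is a positive multiple of $e_{i-1}$. Put
$$w_i=c_{e_i}(v_{i-1})e_i,\qquad T_i=|w_i-v_{i-1}|,\qquad u_i=(w_i-v_{i-1})/T_i.$$
Apply $u_i$ for a time $T_i$, reaching a point $B_i$ with velocity $w_i$. Then apply $-e_i/|e_i|$ until the velocity is $v_i=\Lambda^{-1/m}w_i$, which defines $A_{i+1}$.

This gives $v_m=-v_0$. Repeating the stages with opposite signs produces a periodic, centrally symmetric motion. We center it at the origin and extend the notation to all stages.

*The set $P$.* The arc from $A_i$ to $B_i$ lies in the triangle
$$\Delta_i=\operatorname{co}\{A_i,M_i,B_i\},\qquad M_i=A_i+\tfrac12T_iv_{i-1}=B_i-\tfrac12T_iw_i.$$
Project the closed polygon $A_1M_1B_1A_2\cdots$ onto the first two coordinates. Its length is bounded as $\epsilon\to0$, and its sides in the directions $\pm f_i$ have lengths bounded below. Along a subsequence, it converges to a convex polygon with the origin in its interior. The sides that come from the cycles have directions tending to $\pm e$, and they approach the corresponding sides of the limit.

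We can therefore fix $\epsilon$ so that the polar angle increases strictly along the projected polygon, by $2\pi$ in total. Each $\Delta_i$ and each segment $[B_i,A_{i+1}]$ then lies in its own angular sector. Only consecutive pieces meet, and they share just one endpoint.

By the Hahn–Banach theorem, there are linear functionals $\nu_i,\ell_i$ on $\mathbb R^n$, of dual norm one, with
$$\nu_i(e_i)=0,\qquad\nu_i(v_{i-1})=-T_i,\qquad\ell_i(e_i)=|e_i|.$$
Let $\phi_i(q)=\nu_i(q-B_i)$. Then $\phi_i(A_i)=T_i^2/2$, and $\phi_i$ vanishes on the line through $M_i,B_i,A_{i+1},M_{i+1}$.

Choose $C_i\in\mathbb R^3$ close to the midpoint of $[B_i,A_{i+1}]$, off the plane of $\Delta_{i+1}$, and with $\phi_i(C_i)>0$. Replace that segment by $\Delta_i'=\operatorname{co}\{B_i,C_i,A_{i+1}\}$, which creates no new intersections. Let $\psi_i$ be an affine function that vanishes on the line above and is positive at $C_i$ and $B_{i+1}$.

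Thicken all the triangles by Lemma IV.1(i), keeping their names. In doing so, preserve

- $\phi_i$ on $\Delta_i$ and $\Delta_i'$;
- $\psi_i$ on $\Delta_i'$ and $\Delta_{i+1}$;
- $\ell_i(A_{i+1})-\ell_i$ on $\Delta_i'$.

Let $P$ be their union. It contains the periodic motion, so $(A_1,v_0)\in\mathcal S_\infty$.

*No safe trajectory stops.* Consider a trajectory that is safe on $[0,\infty)$ and starts at $(A_i,\alpha v_{i-1})$ with $\alpha\ge1$. By Lemma IV.1(ii), it moves into $\Delta_i$.

For $t<\alpha T_i$ we have $\frac{d}{dt}\phi_i(q)\le t-\alpha T_i<0$. During this time the trajectory cannot return to $A_i$. It also cannot reach $[M_i,B_i]$, because $\phi_i\ge0$ on $P$ near that edge. So it is still in $\Delta_i$ at time $T_i$, and
$$0\le\phi_i(q(T_i))\le(1-\alpha)T_i^2.$$
It follows that $\alpha=1$, that $q(T_i)\in[M_i,B_i]$, and that $\nu_i(u)=1$ almost everywhere on $[0,T_i]$. By Lemma IV.1(iii), $v(T_i)$ is parallel to $e_i$. Hence the averages
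$$\frac1{T_i}\int_0^{T_i}u\,dt\qquad\text{and}\qquad\frac2{T_i^2}\int_0^{T_i}(T_i-t)\,u\,dt$$
differ from $u_i$ by multiples of $e_i$. Like $u_i$, they lie in the face $\mathcal U\cap\{\nu_i=1\}$. Since $e_i$ is regular, both equal $u_i$. Thus $x(T_i)=(B_i,w_i)$.

By Lemma IV.1(ii), the trajectory next moves into $\Delta_i'$. The quantity $\frac12\ell_i(v)^2+\ell_i(q)$ is nondecreasing while $\ell_i(v)>0$, and it is constant along the nominal braking segment. Hence $\ell_i(v)\ge\ell_i(v_i)>0$ for as long as the trajectory remains in $\Delta_i'$. It must therefore reach $A_{i+1}$. By Lemma IV.1(iii), applied to $\psi_i$, its velocity there is $\alpha'v_i$ with $\alpha'\ge1$.

By induction, every trajectory from $(A_1,v_0)$ that is safe forever completes infinitely many laps. A state in some $\mathcal R_T$ would have a safe trajectory that is eventually constant. ∎

**Remark IV.4** *(Box-Bounded Inputs):* For the maximum norm on $\mathbb R^3$, take $e=(1,1,1)$. Then $c_e(y)$ is the average of the largest and smallest coordinates of $y$. In Lemma IV.2, the three cyclic shifts of $(-2,1,1)$ give $\gamma=3/2$.

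## V. Undecidability of the Maximal Safe Set

We return to the Euclidean unit ball, with $g=0$. A stopping maneuver of finite duration may touch the boundary of $P$ infinitely often. We make each contact perform one step of a computation.

The *memory* is a vector $m=(a,z_1,\dots,z_4)\in\mathbb R\times\mathbb C^4=\mathbb R^9$. Its actual values lie on the torus $\mathbb T$ defined by $a=1$ and $|z_k|=1$, where $|\cdot|$ is now the modulus. Let $\zeta=(3+4\mathrm i)/5$. This number is not an algebraic integer, so it is not a root of unity, and its positive powers are dense in the unit circle.

A *program* is a finite directed graph in which each node $\nu$ carries a map and a guard:

- The map $R_\nu$ is either the identity or multiplication of one $z_k$ by $\zeta^{\pm1}$.
- The guard $C_\nu$ is a closed rational polyhedral cone containing $(1,1,1,1,1)$. It always includes the inequalities $|\operatorname{Re}z_k|\le a$ and $|\operatorname{Im}z_k|\le a$.

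A *run* is a walk $(\nu_j)$ with memories $m_j=R_{\nu_j}m_{j-1}\in C_{\nu_j}$. Since guards are closed, they cannot directly test that a counter is nonzero. Two auxiliary registers overcome this.

**Lemma V.1** *(Simulation by Rotations):* For every two-counter machine there is a program with the following property. Let $1\le N\le N_0$, and let $\xi$ be the one of $\zeta,\dots,\zeta^{N_0}$ with the largest real part. The program has an infinite run from its initial node with memory $(1,\zeta^N,1,\xi,\xi)$ if and only if the machine does not halt from the counters $(N,0)$.

*Proof.* Store the counters as $z_1=\zeta^{c_1}$ and $z_2=\zeta^{c_2}$. The registers $z_3$ and $z_4$ will always be positive powers of $\zeta$. Between instructions we maintain
$$\operatorname{Re}\zeta^c\le\operatorname{Re}z_3\quad\text{for }1\le c\le\max\{c_1,c_2\}. \tag{8}$$
For a test of $c_i$, guard the zero branch by $\operatorname{Re}z_i\ge a$ and the nonzero branch by $\operatorname{Re}z_i\le\operatorname{Re}z_3$. By (8) and $\operatorname{Re}z_3<1$, exactly the correct branch is enabled. Decrementing a positive counter preserves (8).

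For $k\in\{3,4\}$ and a set $S$ of other indices, define a loop $\mathrm{Raise}(k,S)$ with two options:

- If $\operatorname{Re}z_k\le\operatorname{Re}z_l$ for some $l\in S$, it may multiply $z_k$ by $\zeta$ and repeat.
- If $\operatorname{Re}z_k\ge\operatorname{Re}z_l$ for all $l\in S$, it may exit.

Some option is always enabled. If every $z_l$ with $l\in S$ is a positive power of $\zeta$, density forces an exit after finitely many rounds.

After incrementing $c_i$, execute $\mathrm{Raise}(4,\{i,3\})$ and then $\mathrm{Raise}(3,\{4\})$. This restores (8). The halting instruction is a node without successors. Every maximal run therefore follows the machine and spends finitely many steps on each instruction. ∎

**Definition of vectors.** Fix a program and precede it by five nodes that do nothing. Define
$$\iota m=\tfrac1{420}(14a,3a,a,z_1,\dots,z_4)\in\mathbb R^{11},\qquad\langle m,m'\rangle=(\iota m)^\top\iota m'.$$
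The maps $R_\nu$ preserve this inner product. For $m\in\mathbb T$ we have $\langle m,m\rangle=1/840$. We also have $\langle m,m'\rangle>0$ whenever $m'\ne0$ satisfies $|z_k'|\le2a'$ for all $k$. This covers all guards and their images under the rotations.

A *mode* $\omega$ consists of a residue $j$ modulo $7$ and a walk $(\nu_{-3},\dots,\nu_0)$ in the program. We write $\omega\to\omega'$ if $\omega'$ is obtained by increasing the residue by one and advancing the walk by one step. Put $R_\omega=R_{\nu_0}$ and $C_\omega=C_{\nu_0}$.

A mode determines the previous memories through $m^{(0)}=m$ and $m^{(l+1)}=R_{\nu_{-l}}^{-1}m^{(l)}$. Let $\mathbf e_j$ and $\mathbf e_\omega$ be standard basis vectors indexed by residues and by modes, and set
$$Y_p=\sum_{l=0}^{p-1}\mathbf e_{j-l}\otimes\iota m^{(l)},\qquad X_\omega(m)=(\mathbf e_\omega\otimes\iota m,\ 2Y_2,\ Y_5,\ Y_5,\ Y_5)\in\mathbb R^n.$$
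This fixes $n$. The maps $X_\omega$ are linear, rational, and injective. Their first blocks make their ranges linearly independent.

Consider a walk of $s\le2$ steps from $\omega$ to $\omega'$, with total rotation $R$. Counting the slots that the two vectors share gives
$$X_\omega(m)^\top X_{\omega'}(Rm')=\gamma_s\langle m,m'\rangle,\qquad(\gamma_0,\gamma_1,\gamma_2)=(24,16,9). \tag{9}$$
Indeed, $\gamma_s=\max\{1-s,0\}+4(2-s)+3(5-s)$.

**Definition of sets.** For each mode $\omega$ and each edge $\omega\to\omega'$, define the cones
$$F_\omega=X_\omega(C_\omega),\qquad F_{\omega\omega'}=\{2X_\omega(R_{\omega'}^{-1}m)+X_{\omega'}(m):m\in C_{\omega'}\}.$$
Let $\pi_\omega$ be the linear functional that reads $a$ from the first coordinate of slot $\omega$ in the first block. For each path $w=(\omega^-\to\omega\to\omega^+)$, define the *cell*
$$Q_w=(F_{\omega^-\omega}+F_\omega+F_{\omega\omega^+})\cap\Big\{\textstyle\sum_{\omega'}\pi_{\omega'}\le7\Big\}.$$
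The sum is direct, and $Q_w$ is a rational polytope. Let $Z_w$ be the face on which the first summand is zero.

Suppose the three summands of a point have $a$-coordinates $\alpha_1,\alpha_2,\alpha_3\ge0$. Then
$$(\pi_{\omega^-},\pi_\omega,\pi_{\omega^+})=(2\alpha_1,\ \alpha_1+\alpha_2+2\alpha_3,\ \alpha_3),$$
and all other $\pi_{\omega'}$ vanish. These values determine which cones contribute a nonzero summand, independently of the cell:

- If three values are positive, they identify $w$ and the $\alpha_i$.
- If two are positive, they identify an edge. Comparing the first with twice the second shows which mode cone, if any, accompanies the edge cone.
- If one is positive, only that mode cone contributes.

Hence two distinct cells meet in the proper face generated by their common summands.

For $m\in\mathbb T$ and a path $w$, write
$$X^-=X_{\omega^-}(R_\omega^{-1}m),\qquad X^0=X_\omega(m),\qquad X^+=X_{\omega^+}(R_{\omega^+}m),$$
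$$u_w=8X^--6X^0+X^+,\qquad y=8X^0-7X^-.$$
The vectors $X^-$, $X^0$, and $y$ are defined for every edge $\omega^-\to\omega$, even if $\omega$ has no successor.

By (9), $u_w$ pairs with vectors of the modes $\omega^-,\omega,\omega^+$ with coefficients $105,0,0$. The vector $y$ pairs with those of any predecessor of $\omega^-$, of $\omega^-$, and of $\omega$ with coefficients $-40,-40,80$. In particular, $\|u_w\|=1$ and $\|y\|^2=23/21$. We record three sign conditions:

(a) $u_w^\top q\ge0$ on $Q_w$, with equality exactly on $Z_w$.

(b) $y^\top q=0$ on $F_{\omega^-\omega}$, and $y^\top q\le0$ on every cell whose path ends with $\omega^-\to\omega$.

(c) The function $\psi_w=\sum_{\omega'\ne\omega,\omega^+}\pi_{\omega'}$ is nonnegative on every cell. Its zero set in $Q_w$ is $Z_w$.

None of these functions vanishes identically on the cells concerned, and $\mathbb T$ is compact. By Lemma IV.1(i), we can thicken the cells to full-dimensional rational polytopes, preserving their intersections and (a)–(c). We keep the names $Q_w$ and let $P$ be their union.

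For an edge $\omega^-\to\omega$, a memory $m\in\mathbb T\cap C_\omega$, and $T\in(0,1]$, define the state
$$x_T(\omega^-,\omega,m)=\big(T^2(4X^-+2X^0),\ T(2X^0-8X^-)\big).$$

**Lemma V.2** *(Each Contact Executes One Step):* A trajectory from $x_T(\omega^-,\omega,m)$ is safe on $[0,T]$ if and only if its input equals $u_w$ almost everywhere, for some path $w=(\omega^-\to\omega\to\omega^+)$ with $R_{\omega^+}m\in C_{\omega^+}$. In that case it ends at $x_{T/2}(\omega,\omega^+,R_{\omega^+}m)$.

*Proof.* The constant input $u_w$ gives
$$q(T)=T^2(X^0+\tfrac12X^+),\qquad v(T)=T(X^+-4X^0),$$
which is the stated final state. The arc lies in $\operatorname{co}\{q(0),3T^2X^0,q(T)\}$. If $R_{\omega^+}m\in C_{\omega^+}$, this triangle lies in $Q_w$.

Conversely, consider any trajectory that is safe on $[0,T]$. We have $y^\top q(0)=0$ and $y^\top v(0)=4T/7$. Therefore
$$y^\top q(t)\ge\tfrac47Tt-\tfrac12\sqrt{23/21}\;t^2>0\qquad\text{for }0<t\le T.$$
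By (b), on $(0,T]$ the trajectory avoids $F_{\omega^-\omega}$ and all cells whose paths end with $\omega^-\to\omega$.

Call a cell *outgoing* if its path begins with $\omega^-\to\omega$. The only other cells containing $q(0)$ are those just excluded, so the trajectory initially lies in the union of the outgoing cells. Let $t^*>0$ be the first time at which it meets the face $Z_w$ of an outgoing cell, or let $t^*=T$ if there is no such time. By the description of the intersections, it remains in the union of the outgoing cells until $t^*$.

Choose an outgoing cell $Q_w$ that contains the trajectory at a sequence of times increasing to $t^*$. By (9),
$$u_w^\top q(0)=T^2/2,\qquad u_w^\top v(0)=-T.$$
Suppose $t^*<T$. Then $q(t^*)\in Q_w\cap Z_{w'}\subseteq Z_w$ for some outgoing $w'$. By (c) and Lemma IV.1(iii), $v(t^*)$ is parallel to $Z_w$, so $u_w^\top v(t^*)=0$. This contradicts $u_w^\top v(t^*)\le t^*-T$.

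Hence $t^*=T$, and (a) gives
$$0\le u_w^\top q(T)=\int_0^T(T-t)\big(u_w^\top u(t)-1\big)\,dt.$$
Since $\|u_w\|=1$ and $\|u\|\le1$, we get $u=u_w$ almost everywhere. Then $q(T)\in Z_w$, and the directness of the sum gives $R_{\omega^+}m\in C_{\omega^+}$. ∎

**Theorem V.3** *(Undecidability with Euclidean Input Bounds):* There are a dimension $n$ and a finite union $P\subset\mathbb R^n$ of full-dimensional rational polytopes such that, for $\ddot q=u$ with $\|u\|\le1$:

(i) membership of a rational state in $\mathcal S_\infty$ is undecidable, and so is membership in $\mathcal S_2$ or in $\mathcal R_2$;

(ii) $\mathcal S_\infty$ is not semialgebraic.

*Proof.* There is a two-counter machine for which halting from $(2^k,0)$, given $k\ge1$, is undecidable [19, Ch. 14]. Add a preliminary routine that computes the input $N$ modulo $4$ by moving it to the second counter and back. Let the machine halt if $N\equiv1$, loop forever if $N\equiv3$, and otherwise proceed as before. Construct $P$ from the program given by Lemma V.1.

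Let $\bar x(z,\xi)$ be the state $x_1(\omega^-,\omega,m)$ for the initial edge of modes and $m=(1,z,1,\xi,\xi)$. Take $N\le N_0$ and $\xi$ as in Lemma V.1. The state $\bar x(\zeta^N,\xi)$ is rational and computable from $N$ and $N_0$.

By Lemma V.2, a trajectory from this state that is safe on $[0,2]$ produces an infinite run, with steps of duration $1,\frac12,\frac14,\dots$. Conversely, an infinite run produces a safe trajectory that reaches the origin with zero velocity at time $2$. Thus the state belongs to each of $\mathcal R_2$, $\mathcal S_\infty$, and $\mathcal S_2$ exactly when the machine does not halt. This proves (i).

For (ii), note that $\bar x$ is affine in $(z,\xi)$. If $\mathcal S_\infty$ were semialgebraic, the sets
$$\{z:|z|=1,\ \bar x(z,\xi)\in\mathcal S_\infty\}$$
would form a semialgebraic family. Their numbers of connected components would then be bounded uniformly in $\xi$. For the $\xi$ associated with $N_0$, however, this set contains $\zeta^N$ for all $N\le N_0$ with $N\equiv3\pmod 4$, and omits it for all such $N$ with $N\equiv1\pmod4$. Both sequences of powers are dense in the circle. The number of components therefore tends to infinity with $N_0$. ∎

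In particular, no finite combination of maxima and minima of polynomials has this maximal safe set as its superlevel set.

## VI. Conclusions

For a double integrator in a finite union of polytopes, with ellipsoidal inputs that dominate a constant force, the maximal safe set equals both its finite-horizon outer approximation and its inner approximation by stopping maneuvers. In dimension at least three, no other norm bound guarantees that safe states can be stopped. Even with a Euclidean bound, exact membership can be undecidable.

The results have four limitations:

- The constant $K$ comes from a compactness argument and is not explicit.
- The dynamics have constant inertia and a constant external force, so general Euler–Lagrange systems are not covered.
- We establish control invariance but do not construct a continuous feedback on the maximal safe set.
- The polytopes in Sections IV and V touch along lower-dimensional faces, and the dimension in Section V is large. Our argument does not settle decidability for Euclidean input bounds in dimensions two and three.
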